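# A Short Proof of the Regret Bound for Online Sparse Linear Regression under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liao, Xu and Nie (2025) gave a polynomial-time algorithm for online sparse linear regression, DS-OSLRC, with a high-probability regret bound under the compatibility condition. We give a short, self-contained proof of this bound with the same constants. The main observation is that any nondecreasing sequence of Dantzig Selector thresholds above an explicit floor absorbs the variance caused by its own earlier estimation errors. This replaces the three-regime induction of the original analysis, its Bernstein inequality with random variance, and its exact covariance calculations. The proof covers the unmodified algorithm when the target has exactly $k$ nonzero entries and the noise level is at most 21. Three small changes to the algorithm, each repairing a gap in the published argument, give the bound for all parameters with no remainder term.

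## 1 Introduction

Measuring an attribute often has a cost, so a predictor may see only a few attributes of each instance. Online sparse linear regression (OSLR), posed by Kale (2014), models this restriction. In round $t=1,\dots,T$, the learner reads at most $k$ coordinates of $\mathbf x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives $y_t$. Its regret against a $k$-sparse vector $\mathbf w$ is
$$
\mathrm{Reg}(\mathbf w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle\mathbf w,\mathbf x_t\rangle-y_t)^2 .
$$

The problem is computationally hard in general (Foster et al., 2016). Kale et al. (2017) and Ito et al. (2017) obtained efficient algorithms when the labels come from a sparse vector $\mathbf w^*$ and the design is regular. Under the compatibility condition with constant $\delta_S$, and for a fixed noise level, Li et al. (2025, Theorem 1) improved the regret for OSLR to
$$
4\sqrt T+\tilde O\big(\delta_S^{-8}(k^2d^2h^{-2}+d^4)\big),
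$$
where $h$ is the smallest nonzero $|w_i^*|$.

Their algorithm samples attributes according to its current estimate. The variance of each new observation therefore depends on earlier errors, and controlling this feedback takes up much of a long proof.

> **Question.** Can the feedback be controlled directly, without losing anything in the regret bound?

### 1.1 Main Results

We show that it can.

- One $\ell_1$-norm error bound holds for every nondecreasing threshold sequence above an explicit floor (Lemma 2).
- This gives the regret bound of Li et al., with their constants and a smaller failure probability (Theorem 1). The same proof covers DS-OSLRC and a repaired version, DS-OSLRC$^+$.
- Compatibility is needed only after an initial period.

| Result | Algorithm | Range | Remainder |
|---|---|---|---|
| Li et al., Theorem 1 | DS-OSLRC | stated for all parameters; see Section 4.3 | a logarithmic term and $O(1)$ |
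| Theorem 1(a) | DS-OSLRC | $\Vert\mathbf w^*\Vert_0=k$, $\sigma\le21$ | explicit and independent of $T$ |
| Theorem 1(b) | DS-OSLRC$^+$ | all parameters | none |

*Table 1: The three bounds have the same main terms. Here $\sigma$ is the noise level.*

### 1.2 Technical Challenges and Contributions

The Dantzig Selector is accurate if $\mathbf w^*$ is feasible, and feasibility in turn depends on the accuracy of earlier estimates. Li et al. resolve this by guessing a convergence rate in three regimes, building it into the thresholds, and verifying it regime by regime.

We prove feasibility without knowing the rate. Let $\Gamma_s$ be the unnormalized threshold at exploration step $s$. After an initial period of length $s_0$, feasibility at step $\tau$ gives an error of order $\Gamma_\tau/\tau$. If the thresholds are nondecreasing, then
$$
\sum_{s_0+1\le\tau<s}(\Gamma_\tau/\tau)^2\le\Gamma_s^2/s_0 .
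$$
Thus all these errors together use only a fixed fraction, one ninth, of the variance that the current threshold can tolerate. The ordinary martingale Bernstein inequality then bounds the probability of a first failure.

Two further simplifications help. We treat the residual at $\mathbf w^*$ as one martingale instead of four, so that its diagonal terms cancel and its variance is bounded in a few lines. We also bound the approximation error epoch by epoch, which avoids the analysis of breakpoints.

Five lemmas replace the fourteen lemmas, two corollaries and three-regime induction in Appendices B–D of Li et al. One of the five serves only to match their constants.

### 1.3 Related Work

The algorithm, the idea of bounding the variance by past errors, and the comparison with $\mathbf w^*$ restricted to the selected support are due to Li et al. (2025). We use none of their lemmas as a black box, and we know of no other proof of their theorem. The later work of Cao et al. (2026) concerns minimax regret without regularity assumptions.

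Kale et al. (2017) applied the Dantzig Selector (Candès and Tao, 2007) to unbiased estimates of the design, and also used lazy updates. Our deterministic error bound is the standard cone argument (Bickel et al., 2009) with an entrywise perturbation of the Gram matrix (van de Geer and Bühlmann, 2009).

The sampling scheme is the design of Midzuno (1952) with Horvitz–Thompson (1952) estimators. Sampling attributes according to the current weights appears in Hazan and Koren (2012). Lemma 3 is a version of the inequalities of Freedman (1975) and de la Peña (1999), and stopping at the first failure is a standard device. Lemma 4 is the analysis of the online Newton step (ONS) by Hazan et al. (2007), with the projection of Luo et al. (2016).

## 2 Notations and Preliminaries

### 2.1 Notations

For $J\subseteq[d]$, the vector $\mathbf v(J)$ agrees with $\mathbf v$ on $J$ and vanishes elsewhere. Sums run over the integers in the indicated range. Throughout, $3\le k\le d-3$ and $\delta\in(0,1)$. Put
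$$
p=\frac{d-1}{k-1},\quad r=\frac{d-2}{k-2},\quad g=pr,\quad \kappa=\frac{k}{\delta_S^2},\quad L=\ln\frac d\delta,\quad L_2=\ln\frac{d^2}\delta,
$$
$$
s_0=576\kappa^2gL_2,\quad s_1=rLs_0,\quad Y=1+\sigma\sqrt{2\ln(1/\delta)},\quad \rho=\frac1{2(1+Y)^2},\quad K=k(1+Y)^2 .
$$

To state the theorem of Li et al. exactly, we need their constants. With $c=6.9+1.2\sigma$, these are
$$
\mu_1=\Big(1-\frac{2\sqrt3}9\Big)^{-1},\qquad \mu_2=\Big(1-\frac{\sqrt6}{9\sqrt{rL_2}}\Big)^{-1},
$$
$$
a_1=\frac{64+32\sigma}3L,\qquad a_2=\frac{16}3c\sqrt L,\qquad a_3=\frac83\sqrt{3L},
$$
$$
a_4=\frac{a_1}\kappa+24a_2\sqrt{\frac{L_2}r}+4a_3\Big(24\sqrt{L_2}+\frac1{\kappa\sqrt g}\Big),
$$
$$
a_5=\mu_1\Big(\frac{8+4\sigma}{9\kappa}+\frac{32}{\sqrt3}+\frac{4\sqrt3}{9\kappa\sqrt{gL_2}}\Big)+a_2+\frac{(\mu_1-1)a_2}{\sqrt{rL_2}} .
$$
We abbreviate
$$
C=a_4\kappa^2g,\qquad M=\mu_2a_5\kappa\sqrt p,\qquad s_2=4M^2/h^2 .
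$$

### 2.2 Assumptions

**Assumption 1 (Realizable).** We have $y_t=\langle\mathbf w^*,\mathbf x_t\rangle+\eta_t$, with $\|\mathbf x_t\|_\infty\le1$ and $\|\mathbf w^*\|_1\le1$. The noise $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent of everything determined before $y_t$ is generated.

**Assumption 2 (Sparsity).** The support $S$ of $\mathbf w^*$ satisfies $1\le|S|\le k$. We write $h=\min_{i\in S}|w_i^*|$.

**Assumption 3 (Compatibility).** For every integer $s\in[s_0,\sqrt T]$ and every $\mathbf v$ with $\|\mathbf v(S^c)\|_1\le\|\mathbf v(S)\|_1$,
$$
\mathbf v^\top\boldsymbol\Sigma_s\mathbf v\ge\frac{s\,\delta_S^2}{|S|}\|\mathbf v(S)\|_1^2,\qquad\text{where }\boldsymbol\Sigma_s=\sum_{\tau\le s}\mathbf x_{\tau^2}\mathbf x_{\tau^2}^\top .
$$

Li et al. assume this from $s=1$ onward. As in their theorem, we suppose $T>(s_2+1)^2>(s_1+1)^2$. We may also suppose $T\delta<1$, since otherwise the regret guarantee is empty. Then
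$$
\kappa\ge k,\qquad L\ge25,\qquad 0.9\le\vartheta:=\sqrt{L/L_2}\le1. \tag{1}
$$

Indeed, averaging Assumption 3 over sign vectors supported on $S$ gives $\delta_S\le1$. Since $r\ge p\ge d/k$, we get $s_1\ge576d^2L^2$. Hence $L>\ln(dT)>\ln(576^2d^5L^4)$. As $d\ge6$ and $L>1$, this gives $L>21$, and then $L>25$. It also gives $L>5\ln d$, so $L_2<1.2L$.

## 3 Algorithm

### 3.1 Overview of Algorithm

DS-OSLRC explores in the rounds $t=s^2$. Each such round produces an estimate $\hat{\mathbf w}_s$ and a set $S_s$ of $k$ attributes. The algorithm then runs ONS on $S_s$ during epoch $s$, which consists of the at most $2s$ rounds with $s^2<t<(s+1)^2$. It starts from $\hat{\mathbf w}_0=\frac1d\mathbf 1$. We write $\Delta_s=\hat{\mathbf w}_s-\mathbf w^*$.

### 3.2 Exploration

In round $s^2$, write $(\mathbf x,y)$ for the example. Let $q_j=|\hat w_{s-1,j}|/\|\hat{\mathbf w}_{s-1}\|_1$, taking $\mathbf q$ uniform if $\hat{\mathbf w}_{s-1}=\mathbf 0$. Draw one index from $\mathbf q$, then $k-1$ other indices uniformly without replacement. Observe the resulting set $B_s$ and predict $\langle\hat{\mathbf w}_{s-1}(B_s),\mathbf x\rangle$.

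Let $I_i$ indicate that $i\in B_s$. Let $\pi_i,\pi_{ij},\pi_{ijl}$ be the conditional probabilities that $B_s$ contains the listed indices, so that $\pi_{ii}=\pi_i$. Starting from zero, update
$$
b_{s,i}=b_{s-1,i}+\frac{I_i}{\pi_i}x_iy,\qquad H_s[i,j]=H_{s-1}[i,j]+\frac{I_iI_j}{\pi_{ij}}x_ix_j .
$$
Then solve the linear program
$$
\hat{\mathbf w}_s\in\arg\min\{\|\mathbf w\|_1:\ \|\mathbf b_s-\mathbf H_s\mathbf w\|_\infty\le\Gamma_s\},
$$
setting $\hat{\mathbf w}_s=\mathbf 0$ if it is infeasible.

### 3.3 Exploitation

Let $S_s$ index the $k$ largest entries of $\hat{\mathbf w}_s$ in absolute value, with ties broken arbitrarily. If $s=1$ or $S_s\ne S_{s-1}$, start a new copy of ONS on these coordinates, with $\tilde{\mathbf w}=\hat{\mathbf w}_s(S_s)$ and $\mathbf A=k\mathbf I$. Otherwise continue the current copy.

Given $\mathbf x=\mathbf x_t(S_s)$, the copy projects $\tilde{\mathbf w}$ in the $\mathbf A$-norm onto $\{\mathbf w:|\langle\mathbf w,\mathbf x\rangle|\le1\}$. Calling the result $\bar{\mathbf w}$, it predicts $\hat y_t=\langle\bar{\mathbf w},\mathbf x\rangle$ and updates
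$$
\nabla=2(\hat y_t-y_t)\mathbf x,\qquad \mathbf A'=\mathbf A+\rho\nabla\nabla^\top,\qquad \tilde{\mathbf w}'=\bar{\mathbf w}-(\mathbf A')^{-1}\nabla .
$$

### 3.4 Parameter Tuning

Let $\alpha=(\frac83+2\sigma)gL$. DS-OSLRC uses the thresholds
$$
\Gamma_s^\circ=\alpha+c\sqrt{pLs}+\sqrt{3gL}\,\chi_s ,
$$
which are $s\hat\gamma_s$ in the notation of Li et al. Here $\chi_s=2\sqrt s$ for $s\le s_0$, and for $s>s_0$,
$$
\chi_s=2\sqrt{s_0}+2+\mu_1C\Big(\sum_{s_0+1\le\tau\le\min\{s-1,s_1\}}\tau^{-2}\Big)^{1/2}+M\Big(\sum_{s_1+1\le\tau\le s-1}\tau^{-1}\Big)^{1/2}.
$$

Our analysis needs only the floor
$$
\Gamma_s^+=\alpha+\psi_s,\qquad \psi_s=\tfrac32\sqrt{(\sigma^2+11)pLs}+\sqrt{3gL\min\{s,s_0\}} .
$$
Both sequences are nondecreasing, and
$$
\Gamma_s^+\le\tfrac54\Gamma_s^\circ\ \text{ for all }\sigma,\qquad \Gamma_s^+\le\Gamma_s^\circ\ \text{ for }\sigma\le21. \tag{2}
$$
To see this, compare $\frac32\sqrt{\sigma^2+11}$ with $c$. For the second claim, convexity reduces the comparison to $\sigma=0$ and $\sigma=21$.

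For the thresholds in use and $s\ge s_0$, define the computable radius
$$
e_s=\frac{16\kappa\Gamma_s}{4s-\sqrt{ss_0}}\le\frac{16\kappa\Gamma_s}{3s}.
$$

**DS-OSLRC$^+$** is DS-OSLRC with three changes.

1. It uses the thresholds $\Gamma_s^+$.
2. For $s\ge s_0$, it keeps $S_s=S_{s-1}$ whenever $\|\hat{\mathbf w}_s(S_{s-1}^c)\|_1\le e_s$.
3. When it returns to a set used earlier, it resumes that set's copy of ONS.

Both algorithms take the same inputs. They solve $\lfloor\sqrt T\rfloor$ linear programs and spend $O(k^2)$ time in each of the other rounds. The second stores at most $\sqrt T$ copies of ONS.

## 4 Main Results

### 4.1 $\ell_1$-norm Error Bound

Let $\mathbb E_s$ denote expectation given $\mathbf x_{s^2}$ and everything preceding the draw of $B_s$. Let $\xi_{s,i}$ be the increment of $(\mathbf b_s-\mathbf H_s\mathbf w^*)_i$ at step $s$.

**Lemma 1 (Variance).** We have $\pi_i\ge1/p$ and $\pi_{ij}\ge1/g$. Moreover, $\xi_{s,i}=\zeta+\omega\eta_{s^2}$, where $\zeta$ and $\omega$ are determined before $\eta_{s^2}$ and satisfy $\mathbb E_s\zeta=0$, $|\zeta|\le g$ and $|\omega|\le p$. If $\|\hat{\mathbf w}_{s-1}\|_1\le1$, then
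$$
\mathbb E_s\xi_{s,i}^2\le(\sigma^2+11)p+\tfrac98g\min\{1,\|\Delta_{s-1}(S)\|_1^2\}.
$$

**Lemma 2 (Estimation Error).** Let $(\Gamma_s)$ be any deterministic nondecreasing sequence with $\Gamma_s\ge\Gamma_s^+$. With probability at least $1-4\sqrt T\delta$, we have $\|\hat{\mathbf w}_s\|_1\le1$ for all $s\le\sqrt T$, and
$$
\|\Delta_s(S^c)\|_1\le\|\Delta_s(S)\|_1\le e_s\qquad\text{for all }s_0\le s\le\sqrt T .
$$

### 4.2 Regret Bounds

**Theorem 1.** Let Assumptions 1–3 hold, with $3\le k\le d-3$ and $T>(s_2+1)^2>(s_1+1)^2$. With probability at least $1-(T+4\sqrt T+1)\delta$,
$$
\mathrm{Reg}(\mathbf w^*)\le4\sqrt T+\frac{22a_4^2}{\delta_S^8}k^4g^2\ln\frac{(d-2)\ln\frac d\delta}{k-2}+\frac{2(2\mu_2a_5)^4}{\delta_S^8}\cdot\frac{k^4(d-1)^2}{h^2(k-1)^2}+R \tag{3}
$$
in each of the following cases.

- **(a)** The algorithm is DS-OSLRC, $|S|=k$ and $\sigma\le21$. Here $R=0$ if $s_2\le2^d$, and $R=Ks_2\ln(4s_2^2)$ otherwise.
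- **(b)** The algorithm is DS-OSLRC$^+$, with any $|S|\le k$ and any $\sigma$. Here $R=0$.

In our abbreviations, the right side of (3) is
$$
4\sqrt T+22C^2\ln(s_1/s_0)+8M^2s_2+R .
$$
The bound of Li et al. is the same expression with $R$ replaced by $\frac12ks_2\ln(4(1+Y)^2T+1)+O(1)$. Its failure probability is $(T+\sqrt T(6+\log_{1.5}\frac{d+k}{k-2})+1)\delta$.

In case (a), $R$ is an explicit value for their constant term. It does not depend on $T$, and by (8) below it is at most $\frac{\ln(2s_2)}{80d}$ times the preceding term.

### 4.3 Discussion of the Two Cases

Li et al. state their theorem for DS-OSLRC without the restrictions in (a). Three steps of their proof need correction, and these account for the three changes in DS-OSLRC$^+$.

1. In their Lemma 13, the calculation for $\Xi_3$ gives the coefficient $\sqrt{11/4}\,\sigma\approx1.66\sigma$, which is recorded as $1.2\sigma$. Our variance bound shows that their thresholds are nevertheless valid for $\sigma\le21$.
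2. Their Lemma 17 concludes that $S_s=S$, which requires $|S|=k$. If $|S|<k$, the surplus coordinates of $S_s$ may keep changing and restarting ONS.
3. Their bound on $\mathrm{Reg}_2$ omits a factor $1/\rho$. With this factor restored, their logarithmic term exceeds our $R$.

We do not claim the printed bound for the unmodified algorithm outside case (a). Remark 1 in Appendix C records what our proof gives there.

## 5 Conclusion and Future Work

Monotonicity of the thresholds suffices to control the feedback between sampling and estimation. This shortens the regret analysis and shows that the piecewise tuning of DS-OSLRC is unnecessary. The argument may also apply to other sparse estimators whose sampling distribution depends on earlier estimates. We have not treated the variant of OSLR with additional observations.

## Appendix A. Technical Lemmas

**Lemma 3 (Bernstein).** Let $\xi_\tau=\zeta_\tau+\omega_\tau\eta_\tau$ be adapted to a filtration $(\mathcal F_\tau)$, with $|\zeta_\tau|+\sigma|\omega_\tau|/\sqrt2\le\beta$. Suppose that, given $\mathcal F_{\tau-1}$, the variable $\zeta_\tau$ has mean zero and $\eta_\tau\sim\mathcal N(0,\sigma^2)$ is independent of $(\zeta_\tau,\omega_\tau)$. Put $v_\tau=\mathbb E[\xi_\tau^2\mid\mathcal F_{\tau-1}]$. For all constants $\Gamma,\bar v>0$,
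$$
\mathbb P\Big[\Big|\sum_{\tau\le s}\xi_\tau\Big|>\Gamma,\ \sum_{\tau\le s}v_\tau\le\bar v\Big]\le2\exp\Big(-\frac{\Gamma^2}{2(\bar v+\beta\Gamma)}\Big).
$$

*Proof.* Let $\lambda=\Gamma/(\bar v+\beta\Gamma)$, $a=\lambda\zeta_\tau$ and $b=\lambda^2\sigma^2\omega_\tau^2/2$. Since $|a|+\sqrt b\le\lambda\beta<1$, we have $|a|+b\le\lambda\beta$. Hence
$$
e^{a+b}=e^a+e^a(e^b-1)\le1+a+\Big(\frac{a^2}2+b\Big)e^{\lambda\beta}\le1+a+\frac{a^2/2+b}{1-\lambda\beta}.
$$
Integrating out $\eta_\tau$ first gives
$$
\mathbb E[e^{\lambda\xi_\tau}\mid\mathcal F_{\tau-1}]=\mathbb E[e^{a+b}\mid\mathcal F_{\tau-1}]\le\exp\frac{\lambda^2v_\tau}{2(1-\lambda\beta)}.
$$
Thus $\exp\big(\lambda\sum\xi_\tau-\frac{\lambda^2}{2(1-\lambda\beta)}\sum v_\tau\big)$ is a supermartingale. Apply Markov's inequality, and repeat for $-\xi_\tau$. ∎

**Lemma 4 (ONS).** Suppose a copy of ONS starts from a vector of $\ell_1$-norm at most 1 and processes $n$ examples with $|y_t|\le Y$. Its regret against any $\mathbf u$ on the same coordinates with $\|\mathbf u\|_1\le1$ is at most $K\ln(2n+2)$.

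*Proof.* Since $|\hat y_t-y_t|\le1+Y$, the regret in one round is
$$
\begin{aligned}
\langle\nabla,\bar{\mathbf w}-\mathbf u\rangle-\langle\mathbf x,\bar{\mathbf w}-\mathbf u\rangle^2
&\le\langle\nabla,\bar{\mathbf w}-\mathbf u\rangle-\tfrac\rho2\langle\nabla,\bar{\mathbf w}-\mathbf u\rangle^2\\
&=\tfrac12\|\bar{\mathbf w}-\mathbf u\|_{\mathbf A}^2-\tfrac12\|\tilde{\mathbf w}'-\mathbf u\|_{\mathbf A'}^2+\tfrac12\nabla^\top(\mathbf A')^{-1}\nabla .
\end{aligned}
$$
Projection does not increase the distance to $\mathbf u$. The first two terms therefore telescope to at most $\frac k2\cdot2^2\le K\ln2$.

For the third term,
$$
\rho\nabla^\top(\mathbf A')^{-1}\nabla=1-\frac{\det\mathbf A}{\det\mathbf A'}\le\ln\frac{\det\mathbf A'}{\det\mathbf A}.
$$
Each round increases the trace by at most $2k$, so the final determinant is at most $(k+2n)^k$. These terms thus sum to at most $\frac k{2\rho}\ln(1+2n/k)\le K\ln(1+n)$. ∎

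The last lemma compares $e_s$ with the constants in (3).

**Lemma 5.** For either threshold sequence, $\Gamma^\circ$ or $\Gamma^+$, we have $e_s\le0.99M/\sqrt s$ for $s\ge s_1$, and
$$
\sum_{s_0+1\le s<s_2}se_s^2\le\mu_1^2C^2\ln\frac{s_1}{s_0}+0.984M^2(s_2+1).
$$

*Proof.* Put
$$
U=\kappa ga_1+4a_3\kappa\sqrt g(\sqrt{s_0}+1),\qquad V=a_2\kappa\sqrt p,\qquad D=\mu_1U+(\mu_1-1)\vartheta V\sqrt{s_0}.
$$
Substitute $\sqrt{s_0}=24\kappa\sqrt{gL_2}$ and $\sqrt{s_1}=24\kappa g\sqrt{LL_2/p}$. Comparing term by term with $a_4$ and $a_5$ gives
$$
C=U+V\sqrt{s_0},\qquad V+D/\sqrt{s_1}\le M/\mu_2. \tag{4}
$$
The two sums in $\chi_s$ are at most $1/s_0$ and $s/(2s_1)$, and the second is empty for $s\le s_1$. Also,
$$
\tfrac{16}3\kappa\sqrt{3gL}=(1-\mu_1^{-1})\vartheta\sqrt{s_0}=(1-\mu_2^{-1})\sqrt{2s_1}.
$$
Using (4), we obtain
$$
\tfrac{16}3\kappa\Gamma_s^\circ\le
\begin{cases}
U+(\mu_1-1)\vartheta C+V\sqrt s\le D+V\sqrt s,& s_0<s\le s_1,\\[2pt]
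D+V\sqrt s+(1-\mu_2^{-1})M\sqrt s\le M\sqrt s,& s\ge s_1.
\end{cases} \tag{5}
$$
Directly from the definitions, $\frac{16}3\kappa\Gamma_s^+\le U+\frac54V\sqrt s$. Finally,
$$
se_s=\phi_s\cdot\tfrac{16}3\kappa\Gamma_s,\qquad\text{where }\phi_s=\frac3{4-\sqrt{s_0/s}}\le\frac34+\frac14\sqrt{\frac{s_0}s}\le1 .
$$

For $s\ge s_1$, (1) gives $\sqrt{s_0/s}\le\frac15$. By (2) and (5), $\sqrt s\,e_s\le\frac3{3.8}\cdot\frac54M\le0.99M$.

For $s_0<s\le s_1$, we get $se_s\le F+G\sqrt s$, where
$$
(F,G)=\big(D+\tfrac14V\sqrt{s_0},\ \tfrac34V\big)\ \text{ for }\Gamma^\circ,\qquad
(F,G)=\big(U+\tfrac5{16}V\sqrt{s_0},\ \tfrac{15}{16}V\big)\ \text{ for }\Gamma^+ .
$$
In both cases $F\le\mu_1C$. In the second case also $F\le\frac23D$, because $\mu_1>1.62$ and $\vartheta\ge0.9$. Summing gives
$$
\sum_{s_0+1\le s\le s_1}se_s^2\le F^2\ln\frac{s_1}{s_0}+\Big(\frac{4FG}{\sqrt{s_1}}+G^2\Big)s_1 .
$$
Let $x=D/(V\sqrt{s_1})$. The bracket is at most $V^2(bx+a)$, with $(b,a)=(3,\,0.7125)$ in the first case and $(2.5,\,0.88)$ in the second. By the AM–GM inequality,
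$$
bx+a=b(1+x)-(b-a)\le\frac{b^2}{4(b-a)}(1+x)^2\le0.984(1+x)^2 .
$$
Since $V(1+x)\le M$ by (4), the bracket is at most $0.984M^2$. There remain at most $s_2-s_1+1$ terms, each at most $(0.99M)^2\le0.984M^2$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $f(u)=u+(1-u)/r$, so that $f(u)\ge\max\{u,1/r\}$ on $[0,1]$. Condition on whether the first draw is among the listed indices. For distinct $i,j,l$, this gives
$$
\pi_i=q_i+\frac{1-q_i}p\ge\frac1p,\qquad \pi_{ij}=\frac{f(q_i+q_j)}p\ge\max\Big\{\frac{q_j}p,\frac1g\Big\},\qquad \pi_{ijl}\le\frac{f(q_i+q_j+q_l)}g .
$$
The last bound uses $\frac{k-3}{d-3}\le\frac1r$. As $f$ is increasing and subadditive, $g\pi_{ijl}\le p(\pi_{ij}+\pi_{il})$. Hence
$$
\frac{\pi_{ijl}}{\pi_{ij}\pi_{il}}\le2p .
$$

The diagonal terms in $\xi_{s,i}$ cancel, leaving $\xi_{s,i}=\zeta+\omega\eta_{s^2}$ with
$$
\omega=\frac{I_ix_i}{\pi_i},\qquad \zeta=\sum_{j\ne i}x_ix_jw_j^*\Big(\frac{I_i}{\pi_i}-\frac{I_iI_j}{\pi_{ij}}\Big).
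$$
Thus $|\omega|\le p$. Both fractions in $\zeta$ lie in $[0,g]$, so $|\zeta|\le g$.

Let $Q=\sum_{j\ne i}x_ix_jw_j^*I_iI_j/\pi_{ij}$. Then $\zeta=\mathbb E_s[Q\mid I_i]-Q$. Therefore $\mathbb E_s\zeta=0$, and
$$
\mathbb E_s\zeta^2\le\mathbb E_sQ^2\le2p+\sum_{j\ne i}\frac{(w_j^*)^2}{\pi_{ij}} .
$$
Put $\epsilon_j=\max\{|w_j^*|-q_j,0\}$. Since $(w_j^*)^2\le9q_j^2+\frac98\epsilon_j^2$, the last sum is at most $9p+\frac98g(\sum_j\epsilon_j)^2$.

We always have $\sum_j\epsilon_j\le1$. If $\|\hat{\mathbf w}_{s-1}\|_1\le1$, then $q_j\ge|\hat w_{s-1,j}|$, so also $\sum_j\epsilon_j\le\|\Delta_{s-1}(S)\|_1$. Adding $\sigma^2\mathbb E_s\omega^2\le\sigma^2p$ completes the proof. ∎

*Proof of Lemma 2.*

**Step 1: the Gram matrix.** Let $\mathcal E$ be the event that, for all $s_0\le s\le\sqrt T$, every entry of $\mathbf H_s-\boldsymbol\Sigma_s$ has absolute value at most
$$
\tfrac32\sqrt{gsL_2}=\frac{\sqrt{ss_0}}{16\kappa}\le\frac s8 .
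$$
Each entry is a martingale whose increments and conditional variances are bounded by $g$. Apply Lemma 3 with $\omega_\tau=0$, $\beta=g$ and $\bar v=gs$. A given entry fails at a given step with probability at most $2e^{-L_2}$. Hence $\mathbb P[\mathcal E^c]\le2\sqrt T\delta$.

**Step 2: feasibility implies accuracy.** Let $\mathcal G_s$ be the event $\|\mathbf b_s-\mathbf H_s\mathbf w^*\|_\infty\le\Gamma_s$. On $\mathcal G_s$ we have $\|\hat{\mathbf w}_s\|_1\le\|\mathbf w^*\|_1\le1$. Consequently
$$
\|\Delta_s(S^c)\|_1\le\|\mathbf w^*\|_1-\|\hat{\mathbf w}_s(S)\|_1\le\|\Delta_s(S)\|_1=:u .
$$
Thus $\|\Delta_s\|_1\le2u$. Feasibility of both vectors also gives $\|\mathbf H_s\Delta_s\|_\infty\le2\Gamma_s$. On $\mathcal E\cap\mathcal G_s$ with $s\ge s_0$, Assumption 3 yields
$$
\frac{su^2}\kappa\le\Delta_s^\top\mathbf H_s\Delta_s+\Delta_s^\top(\boldsymbol\Sigma_s-\mathbf H_s)\Delta_s\le4\Gamma_su+\frac{\sqrt{ss_0}}{4\kappa}u^2 .
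$$
Rearranging gives $u\le e_s$.

**Step 3: the first failure.** Fix $s$. On $\mathcal E\cap\mathcal G_1\cap\dots\cap\mathcal G_{s-1}$, Step 2 and monotonicity give
$$
\sum_{s_0+1\le\tau<s}\|\Delta_\tau(S)\|_1^2\le\Big(\frac{16\kappa\Gamma_s}3\Big)^2\sum_{\tau\ge s_0+1}\frac1{\tau^2}\le\frac{256\kappa^2\Gamma_s^2}{9s_0}\le\frac{4\Gamma_s^2}{81gL}.
$$
On the same event, Lemma 1 gives, for every $i$,
$$
2L\sum_{\tau\le s}\mathbb E_\tau\xi_{\tau,i}^2\le2(\sigma^2+11)pLs+\tfrac94gL\min\{s,s_0+2\}+\tfrac19\Gamma_s^2\le\tfrac89\psi_s^2+\tfrac19\Gamma_s^2 ,
$$
where we used $s_0\ge11$. The right side is deterministic. Call it $2L\bar v$.

Take $\beta=g+\sigma p/\sqrt2$, so that $2L\beta\le\frac89\alpha$. Since $\alpha+\psi_s\le\Gamma_s$,
$$
2L(\bar v+\beta\Gamma_s)\le\tfrac19\Gamma_s^2+\tfrac89(\psi_s^2+\alpha\Gamma_s)\le\Gamma_s^2. \tag{6}
$$
The event $\mathcal E\cap\mathcal G_1\cap\dots\cap\mathcal G_{s-1}\cap\mathcal G_s^c$ is contained in
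$$
\bigcup_{i\le d}\Big\{\Big|\sum_{\tau\le s}\xi_{\tau,i}\Big|>\Gamma_s,\ \sum_{\tau\le s}\mathbb E_\tau\xi_{\tau,i}^2\le\bar v\Big\}.
$$
By Lemma 3 and (6), this union has probability at most $2de^{-L}=2\delta$. Summing over $s$ and adding $\mathbb P[\mathcal E^c]$, we find that $\mathcal E$ and all the $\mathcal G_s$ hold with probability at least $1-4\sqrt T\delta$. Step 2 now proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Define
$$
z_t=\begin{cases}\langle\hat{\mathbf w}_{s-1}(B_s)-\mathbf w^*,\mathbf x_t\rangle,&t=s^2,\\ \langle\mathbf w^*(S_s)-\mathbf w^*,\mathbf x_t\rangle,&t\text{ in epoch }s,\end{cases}\qquad Z=\sum_{t\le T}z_t^2 .
$$
Let $R_{\rm ONS}$ be the total regret of the ONS copies, each measured against $\mathbf w^*$ restricted to its own coordinates. Then
$$
\mathrm{Reg}(\mathbf w^*)=R_{\rm ONS}+Z-2\sum_t\eta_tz_t .
$$

Each $z_t$ is determined before $\eta_t$, so $\exp(-2\lambda\sum_t\eta_tz_t-2\lambda^2\sigma^2Z)$ has mean one. Take $\lambda=1/(2000\sigma^2)$; the case $\sigma=0$ is immediate. By Markov's inequality, with probability at least $1-\delta$,
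$$
\mathrm{Reg}(\mathbf w^*)\le R_{\rm ONS}+1.001Z+2000\sigma^2L. \tag{7}
$$
With probability at least $1-T\delta$, all labels satisfy $|y_t|\le Y$. By (2), Lemma 2 applies in both cases of the theorem. We work on the intersection of these three events, which has the required probability.

We have $M^2\ge(\frac{16}3c)^2\kappa^2pL$, $K\le k(2+\sqrt2\sigma)^2L$ and $s_2\ge\max\{s_1,4M^2\}$. With (1) and $kp\ge d$, these imply
$$
M^2\ge3\cdot10^5,\quad s_2\ge10^6,\quad M^2s_2\ge47s_0^2,\quad 2000\sigma^2L\le6M^2,\quad K\le\frac{M^2}{20d}. \tag{8}
$$

**The selected sets.** For $s\ge s_0$, we claim that $\|\hat{\mathbf w}_s(S\setminus S_s)\|_1\le e_s$. If the set was kept by the test in DS-OSLRC$^+$, this is immediate. Otherwise $S_s$ indexes the $k$ largest entries, and $|S\setminus S_s|\le|S_s\setminus S|$. Therefore
$$
\|\hat{\mathbf w}_s(S\setminus S_s)\|_1\le\|\hat{\mathbf w}_s(S_s\setminus S)\|_1\le\|\Delta_s(S^c)\|_1\le e_s .
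$$
Since $\|\Delta_s(S)\|_1\le e_s$, the claim gives
$$
\|\mathbf w^*(S_s^c)\|_1\le2e_s. \tag{9}
$$

Let $N=\lceil s_2\rceil$. For $s\ge N$, Lemma 5 gives $2e_s<h$, so $S\subseteq S_s$. It follows that $S_s=S_N$ for all $s\ge N$. In case (a), all these sets equal $S$. In case (b), the test keeps the set, because $\|\hat{\mathbf w}_s(S_{s-1}^c)\|_1\le\|\Delta_s(S^c)\|_1\le e_s$ for $s>N$.

**Bounding $Z$.** During epoch $s$ we have $|z_t|\le\|\mathbf w^*(S_s^c)\|_1\le1$, and this norm vanishes for $s\ge s_2$. By (9), the epochs contribute at most
$$
(s_0+2)^2+8\sum_{s_0+1\le s<s_2}se_s^2 .
$$
In round $s^2$ we have $|z_t|\le\min\{2,\,1+\|\Delta_{s-1}\|_1\}$. For $s\ge4s_2+1$, Lemmas 2 and 5 give $\|\Delta_{s-1}\|_1\le h/2\le\frac12$. So the exploration rounds contribute at most $16s_2+4+\frac94\sqrt T$.

Now apply Lemma 5 and (8), noting that $8\mu_1^2<21.2$ and $8\cdot0.984=7.872$. We obtain
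$$
Z\le\tfrac94\sqrt T+21.2\,C^2\ln\frac{s_1}{s_0}+7.9M^2s_2. \tag{10}
$$

**Bounding $R_{\rm ONS}$.** The number $n$ of copies is at most $N$. The copy used from epoch $N$ onward processes fewer than $T$ examples, and every other copy processes fewer than $N^2$. By Lemma 4 and $K\le N$,
$$
R_{\rm ONS}\le nK\ln(2N^2)+2K\ln\frac{\sqrt T}N\le nK\ln(2N^2)+\sqrt T .
$$

In case (b), and in case (a) with $s_2\le2^d$, we have $n\le\min\{N,2^d\}$. Since $\ln(2x^2)/x$ decreases for $x\ge2$, (8) gives
$$
nK\ln(2N^2)\le KN\ln(2\cdot4^d)\le1.51\,dKN\le0.08M^2s_2 .
$$
In the remaining case, $nK\ln(2N^2)\le Ks_2\ln(4s_2^2)=R$. So in all cases
$$
R_{\rm ONS}\le\sqrt T+0.08M^2s_2+R. \tag{11}
$$

Substituting (8), (10) and (11) into (7) yields
$$
\mathrm{Reg}(\mathbf w^*)\le3.26\sqrt T+21.3\,C^2\ln\frac{s_1}{s_0}+7.99M^2s_2+R ,
$$
which implies (3). ∎

**Remark 1.** The proof also gives weaker guarantees for the unmodified DS-OSLRC outside case (a).

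- If $|S|<k$, there are still at most $\sqrt T$ copies of ONS. Hence (3) holds with $R=K\sqrt T\ln(2T)$.
- If $\sigma>21$, then (2) gives (6) with $\frac{25}{16}\Gamma_s^2$ on the right. The regret bound is unchanged, and the failure probability increases by at most $2\sqrt T\,d^{0.36}\delta^{0.64}$.
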